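\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}
\title{Chaos and convergence of gradient descent\\ for deep networks of fixed width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study gradient descent for feedforward networks whose width is a constant, independent of both the number $n$ of data points and the input dimension. The initialization is a Gaussian network with a sigmoidal activation, together with one extra neuron per layer and a large output weight. We prove that the speed of training has a phase transition, governed by the sign of the Lyapunov exponent of the Gaussian layers. If the exponent is positive, then for arbitrary $\delta$-separated inputs and arbitrary labels, depth $O(n+\log(1/\delta))$ suffices with high probability, and $O(n\log(1/\epsilon))$ steps multiply the loss by at most $\epsilon$. The dependence of the depth on $n$ is optimal for any training method. If the exponent is negative and $n$ is large compared to the input dimension, then the same scheme needs exponentially many steps at every depth. The main tool is a general lower bound, free of logarithmic losses, on the smallest singular value of a matrix of observations of $n$ orbits of one random dynamical system.
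\end{abstract}

\section{A criterion for good conditioning}
\subsection{Background}
Take a smooth map $F:\rr^p\to\rr^n$ and a vector $y\in\rr^n$. Gradient descent tries to solve $F(w)=y$ by the iteration
\begin{equation}\label{gd}
w_{k+1}=w_k-\eta\nabla S(w_k),\qquad S(w):=\frac1n|F(w)-y|^2.
\end{equation}
Chatterjee~\cite{chatterjee} proved that, for small $\eta$, the iterates converge to a zero of $S$ if $|\nabla S|^2\ge\alpha S$ on a closed ball $B(w_0,r)$ with $4S(w_0)<r^2\alpha$. He deduced that a neural network can be trained to zero loss without letting its width grow with $n$, as long as the $n$ inputs are linearly independent. This hypothesis allows the first layer to do all the work. It also forces $n$ to be at most the input dimension $d$.

This article asks what happens at fixed width when $n$ is much larger than $d$. The network then has enough parameters only if its depth is at least of order $n$, and to succeed at such a depth, a positive fraction of the layers must each contribute something new. It is not clear that random layers can do this. Each of them sees the data only as $n$ points in a space of bounded dimension, and each is described by a bounded number of random parameters. We show that Gaussian layers do it when they are chaotic, and that they fail by an exponential margin when they are contracting. The positive half rests on a general fact about random dynamical systems, which we state first.

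\subsection{Main result}
Let $K$ be a compact metric space, and let $\Psi,\Psi_1,\Psi_2,\ldots$ be i.i.d.\ random continuous injective maps from $K$ to $K$. Put $\Psi^\ell:=\Psi_\ell\circ\cdots\circ\Psi_1$. For a tuple $z=(z_1,\ldots,z_n)$ of distinct points, write $\Psi^\ell z:=(\Psi^\ell z_1,\ldots,\Psi^\ell z_n)$. Fix $s>0$ and define
\[
V(z):=1+\sum_{i<j}\operatorname{dist}(z_i,z_j)^{-s}.
\]
Our hypothesis concerns only four points at a time. We assume that there are constants $C_0,\gamma>0$ and a probability measure $\pi$ on quadruples of distinct points such that, for every such quadruple $z$ and every $\ell\ge0$,
\begin{equation}\label{mix}
\ee V(\Psi^\ell z)\le C_0(1+e^{-\gamma\ell}V(z)),\qquad
\|\operatorname{Law}(\Psi^\ell z)-\pi\|_{\mathrm{TV}}\le C_0e^{-\gamma\ell}V(z).
\end{equation}
Let $\varphi:K\to\rr$ be a bounded measurable function such that
\begin{equation}\label{beta}
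\beta:=\frac12\int(\varphi(z_1)-\varphi(z_2))^2\,d\pi(z)>0.
\end{equation}
The following theorem is proved in \S\ref{pfgeneral}.

\begin{thm}\label{general}
Assume \eqref{mix} and \eqref{beta}. There are constants $C,c>0$, depending only on $C_0,\gamma,\beta$ and $\|\varphi\|_\infty$, with the following property. Let $z$ be a tuple of $n\ge4$ distinct points, and let $L\ge C(n+\log V(z))$. Then, with probability at least $1-Ce^{-cn^{1/4}}$,
\[
\sum_{\ell=1}^L\Bigl(\sum_{i=1}^nu_i\,\varphi(\Psi^\ell z_i)\Bigr)^2\ge n|u|^2
\quad\text{for all $u\in\rr^n$ with }\sum_iu_i=0.
\]
\end{thm}

A matrix with $n$ rows, $Cn$ columns and independent entries satisfies a bound of the same order. Here neither the rows nor the columns are independent, and nothing is assumed about how fast the joint law of all $n$ points mixes. Keeping one column per mixing time and applying a matrix Chernoff bound would lose two factors of $\log n$. We avoid both by a block version of the barrier method of Batson, Spielman and Srivastava~\cite{bss}. That method was adapted to independent random vectors by Srivastava and Vershynin~\cite{sv}, and potentials with powers other than the first appear in~\cite{alo}.

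\subsection{How the criterion enters the training of networks}
The layers of a Gaussian network of constant width are i.i.d.\ random maps, and we will show that a positive Lyapunov exponent implies \eqref{mix}. Theorem~\ref{general} then says that the hidden neurons of all the layers, taken together, are well conditioned features of the data. To give gradient descent access to these features, we reserve one neuron per layer as a channel to the output. The channel is initialized as Chatterjee's network of width one: zero first-layer weights, positive hidden weights, and a large output weight. The derivatives of the output with respect to the weights entering the channel are proportional to the hidden features. This gives a lower bound on the tangent kernel, and a trapping argument completes the proof.

\section{Application to deep networks of fixed width}
\subsection{The network and its initialization}
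Throughout, $\sigma$ is a $C^2$ function such that $\sigma,\sigma',\sigma''$ are bounded and, for some constant $C_\sigma$,
\begin{equation}\label{act}
\sigma(0)=0,\qquad \sigma'(t)\ge e^{-C_\sigma(1+t^2)}\quad\text{for all }t\in\rr.
\end{equation}
Examples are $\tanh$, $\arctan$, $\operatorname{erf}$ and the centered logistic function. A network of depth $L\ge3$ with parameter $w=(W_1,b_1,\ldots,W_L,b_L)$ computes
\[
a_0=x,\qquad a_\ell=\sigma(W_\ell a_{\ell-1}+b_\ell)\quad(1\le\ell\le L-1),\qquad f(x,w)=W_La_{L-1}+b_L\in\rr.
\]
The inputs $x_1,\ldots,x_n$ are points of the unit ball of $\rr^d$. They are called \emph{$\delta$-separated}, where $0<\delta\le1$, if their mutual distances are at least $\delta$. Gradient descent means \eqref{gd} with $F(w)=(f(x_i,w))_{i\le n}$. Thus all weights and biases are trained, with one common step size.

Fix an integer $m\ge1$ and variances $v_w,v_b>0$. The \emph{Gaussian network} of width $m$ is defined by
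\[
h_0(x)=x,\qquad h_\ell(x)=\sigma(G_\ell h_{\ell-1}(x)+g_\ell)\in\rr^m,
\]
where all entries are independent, those of $G_1$ are $\mathcal N(0,v_w)$, those of $G_2,G_3,\ldots$ are $\mathcal N(0,v_w/m)$, and those of each $g_\ell$ are $\mathcal N(0,v_b)$. Given $A\ge1$, let $w_0$ be the following parameter of a network of width $m+1$:
\begin{equation}\label{init}
W_1=\begin{pmatrix}0\\ G_1\end{pmatrix},\qquad
W_\ell=\begin{pmatrix}1/\sigma'(0)&0\\0&G_\ell\end{pmatrix}\ \ (2\le \ell\le L-1),\qquad
W_L=\begin{pmatrix}A/\sigma'(0)&0\end{pmatrix},
\end{equation}
with $b_\ell=(0,g_\ell)$ for $\ell<L$ and $b_L=0$. We call the first neurons of the hidden layers the \emph{channel}. Define an $n\times n$ matrix $H$ and a number $M$ by
\begin{equation}\label{Hdef}
H_{ij}:=\sum_{\ell=0}^{L-2}\bigl(1+h_\ell(x_i)\cdot h_\ell(x_j)\bigr),\qquad M:=2+(m+1)\|\sigma\|_\infty^2.
\end{equation}
In statements about networks, $C,c,C_1,C_2,\ldots$ are positive constants that depend only on $\sigma,m,v_w,v_b$. In particular, they do not depend on $n$, $d$, $L$ or the data.

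\subsection{Order and chaos at fixed width}
Let $K:=[-\|\sigma\|_\infty,\|\sigma\|_\infty]^m$ and $\Psi_\ell(h):=\sigma(G_{\ell+1}h+g_{\ell+1})$. These are i.i.d.\ maps of $K$, and they are almost surely injective. Their \emph{Lyapunov exponent} is
\begin{equation}\label{lyap}
\lambda_*:=\lim_{\ell\to\infty}\frac1\ell\,\ee\log|D\Psi^\ell(h)u|,\qquad h\in K,\ |u|=1.
\end{equation}
The network is \emph{chaotic} if $\lambda_*>0$ and \emph{ordered} if $\lambda_*<0$. The next result, proved in \S\ref{pflyap}, shows that both cases occur for every $\sigma$. With $\xi$ a standard normal variable, let
\[
\Theta(q):=v_b+v_w\,\ee\,\sigma(\sqrt q\,\xi)^2,\qquad \chi(q):=v_w\,\ee\,\sigma'(\sqrt q\,\xi)^2,
\]
and let $q_-\le q_+$ be the smallest and largest fixed points of $\Theta$.

\begin{prop}\label{phases}
The limit \eqref{lyap} exists, is finite, and does not depend on $h$ or $u$. If $v_w\|\sigma'\|_\infty^2<1$, then $\lambda_*<0$ for every $m$. If $\chi>1$ on $[q_-,q_+]$, then $\lambda_*>0$ for all $m\ge m_0(\sigma,v_w,v_b)$. Given $\sigma$ and $v_b$, the latter condition holds for all sufficiently large $v_w$.
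\end{prop}

For the four activations listed above, $\Theta(q)/q$ is strictly decreasing, so $q_-=q_+$. The condition $\chi>1$ is then exactly the chaotic phase of the infinite-width theory of Poole et al.~\cite{poole}.

\subsection{Results for feedforward networks}
Most convergence theorems for deep networks need a width that grows with $n$. It is polynomial in $n$ in~\cite{als,du}, and one layer of width $n$ is enough in~\cite{nm}. Kawaguchi and Huang~\cite{kh} use a nearly linear number of parameters, but their last hidden layer has width of order $n$. Bombari, Amani and Mondelli~\cite{bam} reach widths $\sqrt n$ times a power of $\log n$, for random high-dimensional inputs and a large output scale. Networks of constant width are known to be able to memorize separated data~\cite{park,vardi}, but those weights are constructed and not found by gradient descent.

The closest earlier work is that of Lee, Choi, Ryu and No~\cite{lee}. They establish trainability of ReLU networks whose width is of the order of the input dimension, from a specially constructed initialization, in the limit of infinite depth with the data held fixed. For residual networks, the ability of depth to play the role of width is studied by Chizat~\cite{chizat}. Reserving a neuron in each layer to carry the output is a standard device in approximation theory; see~\cite{kl}. The link between chaos and trainability has been examined at infinite width in~\cite{schoenholz,xiao}. In particular, Xiao, Pennington and Schoenholz~\cite{xiao} find that the infinite-width tangent kernel becomes well conditioned with depth in the chaotic phase, and ill conditioned in the ordered phase. We take the limits in the opposite order, so that the features of any one layer have bounded rank.

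Our main result for networks is proved in \S\ref{pfchaos}.

\begin{thm}[Chaotic phase]\label{chaos}
Suppose that $m\ge3$ and $\lambda_*>0$. Let $x_1,\ldots,x_n$ be $\delta$-separated, and let
\[
L\ge C\bigl(n+\log(1/\delta)\bigr).
\]
Then, with probability at least $1-Ce^{-cL^{1/4}}$, both of the following hold:
\begin{itemize}
\item $\lambda_{\min}(H)\ge cL$;
\item for every $y\in\rr^n$ and every $A\ge e^{CL}(1+|y|)$, gradient descent started at \eqref{init} with step size $\eta=1/(2MLA^2)$ converges to a point $w^*$ with $S(w^*)=0$, and
\[
S(w_k)\le(1-c/n)^kS(w_0)\quad\text{for all }k\ge0.
\]
\end{itemize}
\end{thm}

The number of steps does not depend on the geometry of the inputs at all. The separation enters only through an additive logarithm in the depth. The second result, proved in \S\ref{pforder}, shows that the situation is very different when the exponent is negative. Note that $S(w_0)=1$ if the labels are $\pm1$.

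\begin{thm}[Ordered phase]\label{order}
Suppose that $\lambda_*<0$. Take any depth $L\ge3$ and any $n\ge8d$ inputs. With probability at least $1-Ce^{-cn}$, both of the following hold:
\begin{itemize}
\item at least $3n/4$ eigenvalues of $H$ are at most $e^{-2cn}$;
\item for every $\theta>0$ and every $k\le e^{cn}$, gradient descent started at \eqref{init} with step size $\eta=\theta/A^2$ satisfies
\[
\lim_{A\to\infty}\ \frac1{2^n}\sum_{y\in\{-1,1\}^n}S(w_k)\ge\frac12.
\]
\end{itemize}
\end{thm}

The output weight in Theorem~\ref{chaos} has $O(L)$ digits, because a perturbation can be amplified by $L$ chaotic layers in a row. It can be made polynomial by restarting the chaos periodically. Given an integer $T$, the \emph{restarted initialization} of width $m+2$ is obtained from \eqref{init} by two changes.
\begin{itemize}
\item Each hidden layer receives an \emph{input neuron} with zero bias. In the first layer its weights are i.i.d.\ $\mathcal N(0,L^{-4})$. In later layers its only nonzero incoming weight is $1/\sigma'(0)$, from the previous input neuron.
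\item In the hidden layers $\ell\equiv2\pmod{2T+1}$, the matrix $G_\ell$ is replaced by zero, and the $m$ Gaussian neurons receive independent $\mathcal N(0,v_w)$ weights from the previous input neuron.
\end{itemize}
All other new weights are zero. The following result is proved in \S\ref{pfrestart}.

\begin{thm}[Polynomial output weight]\label{restart}
Suppose that $m\ge3$ and $\lambda_*>0$. There are $C_1,C_2,C,c>0$ for which the following is true. Let the inputs be $\delta$-separated with $\delta\ge e^{-cn^{1/4}}$, and use the restarted initialization with $L=\lceil C_1n\rceil$ and $T=\lceil C_2\log(n/\delta)\rceil$. Then, with probability at least $1-C/n$, the second conclusion of Theorem~\ref{chaos} holds for every $y$ and every $A\ge(n/\delta)^C(1+|y|)$.
\end{thm}

\begin{rmk}[Optimality of the depth]
If the inputs lie on a line, then at width $m+1$ the vector $F(w)$ is a $C^1$ function of at most $(m+1)(m+2)L$ real numbers. When this is less than $n$, almost every $y$ is outside the range of $F$. So no method can work at depth $o(n)$. Next, if $|x_i-x_j|=\delta$, then
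\[
\ee\lambda_{\min}(H)\le\frac12\sum_{\ell=0}^{L-2}\ee|h_\ell(x_i)-h_\ell(x_j)|^2\le C^L\delta^2.
\]
Hence the term $\log(1/\delta)$ is necessary for the first conclusion of Theorem~\ref{chaos}.
\end{rmk}

\begin{rmk}[The transition concerns speed]
Suppose that $\sigma$ is analytic, the inputs are distinct, and $m(L-2)\ge n-1$. Then $H$ is almost surely nonsingular, for any $m\ge1$ and in either phase. The argument is of the kind used in~\cite{nmh}. Reveal the neurons one at a time, and suppose that $v\ne0$ is orthogonal to the constants and to the neurons revealed so far. For distinct points $z_i$, the analytic function $(\omega,b)\mapsto\sum_iv_i\sigma(\omega\cdot z_i+b)$ is not identically zero, because step functions are limits of neurons. So the next neuron almost surely increases the rank. By Lemma~\ref{train}, gradient descent then converges to zero loss for large $A$, even at width $2$. Theorem~\ref{order} shows that such a rank argument can hide an exponential running time.
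\end{rmk}

\begin{rmk}[What is not proved]
The bounds on $H$ in Theorems~\ref{chaos} and~\ref{order} concern an unmodified Gaussian network. The statements about gradient descent use the channel and a large output weight, and like those of~\cite{chatterjee}, they belong to the lazy regime of~\cite{cob}. We do not treat gradient descent from a purely Gaussian initialization, the critical case $\lambda_*=0$, or unbounded activations. The constants are not explicit, and we make no claim about generalization.
\end{rmk}

\appendix
\refstepcounter{section}
\section*{Appendix}

\subsection{Proof of Theorem \ref{general}}\label{pfgeneral}
In this subsection, constants depend only on $C_0,\gamma,\beta$ and $\|\varphi\|_\infty$. We may assume that $n$ is larger than any such constant, since otherwise the probability bound is vacuous for large $C$. We write $\|\cdot\|$ for the operator norm, $\one$ for the all-ones vector in $\rr^n$, and $\mathcal E$ for its orthogonal complement.

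By \eqref{mix}, the law of $\Psi^\ell z$ converges in total variation to $\pi$ from every quadruple $z$. It follows that $\pi$ is invariant for the four-point chain, that it is invariant under permutations of the four points, and (by truncating $V$) that $\int V\,d\pi\le C_0$.

Fix an integer $T$ with
\begin{equation}\label{Trange}
\frac{10}{\gamma}\log n\le T\le n^{1/4}.
\end{equation}
Call an $n$-tuple $z$ \emph{good} if $V(z)\le e^{\gamma T/2}$, and let $\varphi_\ell:=(\varphi(\Psi^\ell z_i))_{i\le n}\in\rr^n$.

\begin{lmm}\label{moments}
Let $z$ be good, and let $P,P'$ be positive semidefinite $n\times n$ matrices with $P\one=P'\one=0$. Then for all $k,\ell\ge T$,
\begin{align}
\ee\,\varphi_\ell^\top P\varphi_\ell&\ge\tfrac12\beta\tr P,\label{m2}\\
\ee\bigl[(\varphi_k^\top P\varphi_\ell)(\varphi_k^\top P'\varphi_\ell)\bigr]&\le C\tr P\,\bigl(e^{-\gamma|k-\ell|}\tr P'+\|P'\|\bigr).\label{m4}
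\end{align}
\end{lmm}
\begin{proof}
Let $(\zeta_t)$ be the stationary four-point chain, and let $\xi_t(i)$ be the value of $\varphi$ at the $i$th point of $\zeta_t$. By \eqref{mix} and the Markov property, the trajectory of any four of the $n$ points from time $T$ onward has a law within $C_0e^{-\gamma T/2}\le C_0n^{-5}$ of the stationary law, in total variation. Since $\pi$ is exchangeable,
\[
\ee\,\varphi_\ell(i)\varphi_\ell(j)=\ee\,\xi_0(1)\xi_0(2)+\beta\,1_{\{i=j\}}+O(n^{-5}).
\]
Multiply by $P_{ij}$ and sum. The constant term disappears because $P\one=0$, and the error is $O(n^{-3}\tr P)$. This proves \eqref{m2}.

For \eqref{m4}, we may assume that $k\le\ell$. As above,
\[
\ee\,\varphi_k(i_1)\varphi_\ell(i_2)\varphi_k(i_3)\varphi_\ell(i_4)=\mu(i_1,i_2,i_3,i_4)+O(n^{-5}),
\]
where the stationary moment $\mu$ is bounded and, for given $k$ and $\ell$, depends only on which of the indices coincide. After summation against $P_{i_1i_2}P'_{i_3i_4}$, the error contributes $O(\|P'\|\tr P)$. For a partition $\tau$ of $\{1,2,3,4\}$, let $1_\tau$ be the indicator that $i_a=i_b$ whenever $a$ and $b$ lie in the same block of $\tau$. M\"obius inversion on the lattice of partitions gives $\mu=\sum_\tau\kappa_\tau1_\tau$ with $|\kappa_\tau|\le C$.

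Now sum $1_\tau$ against $P_{i_1i_2}P'_{i_3i_4}$. If $\tau$ has a singleton block, the result is zero, since $P\one=P'\one=0$. The partitions $13|24$ and $14|23$ give $\tr(PP')$, and the partition with one block gives $\sum_iP_{ii}P'_{ii}$. These numbers lie between $0$ and $\|P'\|\tr P$. The remaining partition $12|34$ gives $\tr P\tr P'$, and its coefficient is
\begin{align*}
\kappa_{12|34}&=\mu(1,1,3,3)-\mu(1,1,3,4)-\mu(1,2,3,3)+\mu(1,2,3,4)\\
&=\ee\bigl[\xi_k(1)\xi_k(3)\,(\xi_\ell(1)-\xi_\ell(2))(\xi_\ell(3)-\xi_\ell(4))\bigr].
\end{align*}
The product of the last two factors has mean zero under $\pi$, as is seen by exchanging the first two points. By \eqref{mix}, its conditional mean given $\zeta_k$ is at most $Ce^{-\gamma(\ell-k)}V(\zeta_k)$ in absolute value. Since $\ee V(\zeta_k)\le C_0$, we get $|\kappa_{12|34}|\le Ce^{-\gamma(\ell-k)}$, which proves \eqref{m4}.
\end{proof}

Let $\Phi$ be the $n\times T$ matrix whose columns are the projections of $\varphi_{T+1},\ldots,\varphi_{2T}$ onto $\mathcal E$. The next lemma is the key step. It says that these $T$ dependent columns advance a lower barrier for the spectrum by an amount of order $T$.

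\begin{lmm}\label{barrier}
Let $z$ be good, and let $R$ be a deterministic positive definite operator on $\mathcal E$ with $\tr R^{-2}\le1/n$. There is a function $\Delta\in[0,T]$ of $R$ and $\Phi$ such that
\[
R':=R+\Phi\Phi^\top-\Delta I
\]
is positive definite on $\mathcal E$, $\tr R'^{-2}\le1/n$, and $\ee\Delta\ge c_1T$, where $c_1\in(0,1]$ is a constant.
\end{lmm}
\begin{proof}
Let $B:=R^{-1}$ and $\widehat B:=(R+\Phi\Phi^\top)^{-1}$, both extended by zero on $\one$. The assumption on $R$ gives $\|B\|\le n^{-1/2}$ and, by the Cauchy--Schwarz inequality, $\tr B\le1$. Define
\[
X:=\Phi^\top B^3\Phi,\qquad Y:=\Phi^\top B\Phi,\qquad U:=\frac{\tr X}{\tr B^3},\qquad U':=\frac{\tr (X(I+Y))}{\tr B^3},
\]
and let $\Delta:=U^2/(6U'+U^2/T)$, with $\Delta:=0$ if $U=0$. Clearly $0\le\Delta\le T$.

By the Woodbury identity, $B-\widehat B=B\Phi(I+Y)^{-1}\Phi^\top B$, which is positive semidefinite. Therefore
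\[
\tr B^2-\tr\widehat B^2=\tr((B-\widehat B)(B+\widehat B))\ge\tr((B-\widehat B)B)=\tr(X(I+Y)^{-1}).
\]
The Cauchy--Schwarz inequality gives $(\tr X)^2\le\tr(X(I+Y)^{-1})\tr(X(I+Y))$, and so
\begin{equation}\label{drop}
\tr B^2-\tr\widehat B^2\ge6\Delta\tr B^3.
\end{equation}
Since $\Delta\|\widehat B\|\le Tn^{-1/2}\le1/2$, the operator $R'$ is positive definite. Apply the inequality $(1-t)^{-2}\le1+6t$, valid on $[0,1/2]$, to the eigenvalues of $\Delta\widehat B$. The ordered eigenvalues of $\widehat B$ are at most those of $B$, so \eqref{drop} yields
\[
\tr R'^{-2}\le\tr\widehat B^2+6\Delta\tr\widehat B^3\le\tr B^2\le1/n.
\]

It remains to bound $\ee\Delta$. By \eqref{m2}, $\ee U\ge\beta T/2$. By \eqref{m4} with $P=P'=B^3$ and $k=\ell$, we have $\ee U^2\le CT^2$. By \eqref{m4} with $P=B^3$ and $P'=B$,
\[
\frac{\ee\tr(XY)}{\tr B^3}=\sum_{k,\ell=T+1}^{2T}\frac{\ee[(\varphi_k^\top B^3\varphi_\ell)(\varphi_k^\top B\varphi_\ell)]}{\tr B^3}\le C(T\tr B+T^2\|B\|)\le CT.
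\]
Hence $\ee U'\le CT$. One more application of the Cauchy--Schwarz inequality gives
\[
\ee\Delta\ge\frac{(\ee U)^2}{\ee(6U'+U^2/T)}\ge c_1T.\qedhere
\]
\end{proof}

\begin{lmm}\label{blocks}
Let $J:=\lceil4n/(c_1T)\rceil$, and let $\mathcal F_0\subseteq\cdots\subseteq\mathcal F_J$ be a filtration. For $0\le j<J$, let $\Phi_j$ be formed as above from an $\mathcal F_j$-measurable tuple $z^{(j)}$ and $2T$ i.i.d.\ copies of $\Psi$ that are independent of $\mathcal F_j$ and $\mathcal F_{j+1}$-measurable. Then $\sum_j\Phi_j\Phi_j^\top\ge nI$ on $\mathcal E$, except on an event of probability at most
\[
e^{-cn^{3/4}}+\sum_{j<J}\pp(z^{(j)}\text{ is not good}).
\]
\end{lmm}
\begin{proof}
Let $R_0:=nI$, so that $\tr R_0^{-2}\le1/n$. If $z^{(j)}$ is good, obtain $\Delta_j$ and $R_{j+1}$ from $R_j$ and $\Phi_j$ by Lemma~\ref{barrier}, conditionally on $\mathcal F_j$. Otherwise, set $\Delta_j:=T$ and $R_{j+1}:=R_j$. In both cases $\Delta_j\in[0,T]$ and $\ee(\Delta_j\mid\mathcal F_j)\ge c_1T$. By Azuma's inequality, $\sum_j\Delta_j\ge c_1JT/2\ge2n$ with probability at least $1-e^{-c_1^2J/8}$. If this happens and all the tuples are good, then
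\[
\sum_j\Phi_j\Phi_j^\top=R_J-nI+\sum_j\Delta_jI\ge nI.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Take $T=\lfloor n^{1/4}\rfloor$, $\ell_j:=\lceil\gamma^{-1}\log V(z)\rceil+2jT$ and $z^{(j)}:=\Psi^{\ell_j}z$. Each pair of points belongs to a quadruple, so \eqref{mix} gives $\ee V(z^{(j)})\le2C_0n^2$. Thus $z^{(j)}$ is good except with probability $2C_0n^2e^{-\gamma T/2}$. Since $\ell_J\le C(n+\log V(z))$, the theorem follows from Lemma~\ref{blocks}.
\end{proof}

\subsection{Proof of Proposition \ref{phases}}\label{pflyap}
From now on, $\Psi(h)=\sigma(Gh+g)$ is a Gaussian layer. We begin with a bound on its distortion.

\begin{lmm}\label{distortion}
There is a random variable $Z=Z(G,g)\ge0$, with $\ee e^{s_0Z}<\infty$ for some $s_0>0$, such that $e^{-Z}|h-h'|\le|\Psi h-\Psi h'|\le e^Z|h-h'|$ for all $h,h'\in K$.
\end{lmm}
\begin{proof}
By the mean value theorem, $\Psi h-\Psi h'=DG(h-h')$, where $D$ is diagonal and its entries are values of $\sigma'$ at points of size at most $C(\|G\|+|g|)$. By \eqref{act}, we can take $Z=C(1+\|G\|^2+|g|^2)+\log^+\|G^{-1}\|$. The norm of the $k$th row of $G^{-1}$ is the reciprocal of the distance from the $k$th column of $G$ to the span of the other columns. This distance has the law of $|\mathcal N(0,v_w/m)|$. Hence $\ee\|G^{-1}\|^{1/2}<\infty$, and the claim follows.
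\end{proof}

\begin{proof}[Proof of Proposition \ref{phases}]
Let $q(h):=v_b+v_w|h|^2/m$. It takes values in the interval $I:=[v_b,\bar q]$, where $\bar q:=v_b+v_w\|\sigma\|_\infty^2$. Define
\[
N(h,u)^2:=|u|^2-\frac{v_w(h\cdot u)^2}{m\,q(h)}.
\]
Then $(v_b/\bar q)|u|^2\le N(h,u)^2\le|u|^2$. Also $N(h,u)\ge|P_hu|$, where $P_h$ is the projection onto $h^\perp$. The vector $\zeta:=Gh+g$ has i.i.d.\ $\mathcal N(0,q(h))$ entries, and Gaussian regression gives
\begin{equation}\label{regress}
Gu=\alpha\zeta+\sqrt{v_w/m}\,N(h,u)\,\xi,\qquad \alpha:=\frac{v_w\,h\cdot u}{m\,q(h)},
\end{equation}
where $\xi$ is a standard Gaussian vector independent of $\zeta$. One layer sends $(h,u)$ to $(h',u')=(\sigma(\zeta),DGu)$, where $D=\operatorname{diag}\sigma'(\zeta)$.

By \eqref{regress}, the density of $(\zeta,Gu)$ is bounded below on the unit ball of $\rr^{2m}$, uniformly over $h\in K$ and $|u|=1$. So the chain $(h,u)\mapsto(h',u'/|u'|)$ satisfies Doeblin's condition, and converges to its invariant law at a uniform exponential rate. The function $(h,u)\mapsto\ee\log|D\Psi(h)u|$ is bounded by Lemma~\ref{distortion}. If $\lambda_*$ denotes its mean under the invariant law, then summing over the layers gives
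\begin{equation}\label{uniform}
\ee\log|D\Psi^\ell(h)u|=\ell\lambda_*+O(1)\quad\text{uniformly in $\ell$, $h\in K$ and $|u|=1$.}
\end{equation}
This proves the first assertion. The second follows from Jensen's inequality, because $\ee|D\Psi(h)u|^2\le v_w\|\sigma'\|_\infty^2$ for unit vectors $u$.

We turn to the third. Anderson's inequality~\cite{anderson} states that translating a symmetric convex set cannot increase its standard Gaussian measure. Together with \eqref{regress}, it shows that given $\zeta$, the ratio $N(h',u')^2/N(h,u)^2$ is stochastically larger than $(v_w/m)|P_{h'}D\xi|^2$. The matrix $DP_{h'}D$ differs from $D^2$ by rank one. By eigenvalue interlacing, with $k_*$ an index maximizing $\sigma'(\zeta_k)$, we get
\[
\ee\log\frac{N(h',u')}{N(h,u)}\ge\psi_m(q(h)):=\frac12\,\ee\log\Bigl(\frac{v_w}m\sum_{k\ne k_*}\sigma'(\zeta_k)^2\xi_k^2\Bigr).
\]
By concavity, the logarithm on the right is at least
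\[
\log\frac{v_w}2-\frac1{m-1}\sum_{k=1}^m\bigl|\log(\sigma'(\zeta_k)^2\xi_k^2)\bigr|.
\]
By \eqref{act}, this is bounded in $L^2$, uniformly over $m\ge2$ and $q\in I$. Thus the functions $\psi_m$ are uniformly bounded below on $I$. Moreover, the law of large numbers and uniform integrability of the negative parts give $\liminf_m\psi_m(q_m)\ge\frac12\log\chi(q)$ whenever $q_m\to q$. If $\chi>1$ on $[q_-,q_+]$, there are therefore $\ep>0$ and a neighborhood $I'$ of $[q_-,q_+]$ in $I$ such that $\psi_m\ge\ep$ on $I'$ for all large $m$.

The map $\Theta:I\to I$ is continuous and increasing, so the intervals $\Theta^j(I)$ decrease to $[q_-,q_+]$. Fix $j$ such that $\Theta^j(I)$ lies in the relative interior of $I'$. Given $h$, the variable $q(\Psi h)$ has mean $\Theta(q(h))$ and variance $O(1/m)$. Applying this to the last $j$ layers, we see that $\pp(q(\Psi^\ell h)\notin I')\to0$ as $m\to\infty$, uniformly in $\ell\ge j$. So for large $m$, we have $\ee\psi_m(q(\Psi^\ell h))\ge\ep/2$ for all $\ell\ge j$. Since $N(h,u)$ is comparable to $|u|$, this gives $\lambda_*\ge\ep/2$.

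Finally, $\chi(q)\ge v_w\min_{|t|\le1}\sigma'(t)^2\,\pp(|\xi_1|\le\bar q^{-1/2})$ for all $q\in I$. This lower bound grows like $\sqrt{v_w}$ as $v_w\to\infty$, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{chaos}}\label{pfchaos}
We first verify \eqref{mix}. The use of a small negative power of the distance as a Lyapunov function goes back to Baxendale and Stroock~\cite{bs}; see~\cite{bcg} for its combination with Harris' theorem in the case of two points.

\begin{lmm}\label{local}
Suppose that $\lambda_*\ne0$. There are an integer $t\ge2$ and $\ep>0$ such that for every real $a$ with $a\lambda_*<0$ and $|a|$ sufficiently small,
\[
\ee|\Psi^th-\Psi^th'|^a\le(1-|a|/2)\,|h-h'|^a\quad\text{whenever }h,h'\in K,\ 0<|h-h'|\le\ep.
\]
\end{lmm}
\begin{proof}
By \eqref{uniform}, we can choose $t\ge2$ with $\operatorname{sign}(\lambda_*)\,\ee\log|D\Psi^t(h)u|\ge2$ for all $h$ and all unit vectors $u$. Let $X:=\log(|\Psi^th-\Psi^th'|/|h-h'|)$ and $u:=(h-h')/|h-h'|$. Both $X$ and $\log|D\Psi^t(h)u|$ are bounded in absolute value by a sum $\bar Z$ of $t$ independent copies of $Z$. Almost surely, $\Psi^t$ is $C^1$ with invertible derivative on the compact convex set $K$, so the difference of these two quantities tends to zero uniformly as $|h-h'|\to0$. By dominated convergence, there is $\ep>0$ such that $\operatorname{sign}(\lambda_*)\ee X\ge1$ whenever $|h-h'|\le\ep$. Then, for small $|a|$,
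\[
\ee e^{aX}\le1-|a|+a^2\,\ee(\bar Z^2e^{|a|\bar Z})\le1-|a|/2.\qedhere
\]
\end{proof}

We use Harris' theorem in the following form~\cite{hm}. Let $\mathcal Q$ be a Markov kernel, and let $V\ge1$ satisfy $\mathcal QV\le\rho V+C$ with $\rho<1$. Suppose that for each $R$ there are $\alpha>0$ and a probability measure $\nu$ such that $\mathcal Q(z,\cdot)\ge\alpha\nu$ whenever $V(z)\le R$. Then $\mathcal Q$ has a unique invariant probability measure $\pi$, and $\|\mathcal Q^k(z,\cdot)-\pi\|_{\mathrm{TV}}\le C'e^{-\gamma'k}V(z)$ for some $C',\gamma'>0$.

\begin{lmm}\label{fourpoint}
If $m\ge3$ and $\lambda_*>0$, then \eqref{mix} holds for every sufficiently small $s>0$, and \eqref{beta} holds when $\varphi(h)$ is the first coordinate of $h$.
\end{lmm}
\begin{proof}
Let $\mathcal P$ be the kernel of the four-point chain. Apply Lemma~\ref{local} with $a=-s$ to the pairs at distance at most $\ep$, and Lemma~\ref{distortion} to the other pairs. This gives $\mathcal P^tV\le(1-s/2)V+C$. Lemma~\ref{distortion} also gives $\mathcal PV\le CV$. The first half of \eqref{mix} follows by iteration.

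For a quadruple $z$, let $\Gamma(z):=(v_b+v_wz_i\cdot z_j/m)_{i,j\le4}$. This is the covariance matrix of the four pre-activations of any one neuron in the next layer. It is nonsingular exactly when the $z_i$ are affinely independent. We claim that $\det\Gamma(\Psi z)>0$ with positive probability. Choose $\omega$ so that the numbers $\omega\cdot z_i$ are distinct, and choose thresholds $\theta_1,\theta_2,\theta_3$ in the three gaps between them. As $r\to\infty$, the vectors $(\sigma(r(\omega\cdot z_i-\theta_j)))_{i\le4}$ tend to three step functions, which form a basis of $\rr^4$ together with the constant vector. Since $m\ge3$, it follows that $\det\Gamma(\Psi z)>0$ on a nonempty open set of pairs $(G,g)$, proving the claim.

The function $z\mapsto\ee\det\Gamma(\Psi z)$ is thus positive. It is continuous, and hence bounded away from zero on the compact set $\{V\le R\}$. As $\det\Gamma$ is bounded, there is $\theta>0$ such that $\pp(\det\Gamma(\Psi z)\ge\theta)\ge\theta$ on this set. From any quadruple with $\det\Gamma\ge\theta$, the density of the next $4m$ pre-activations is uniformly bounded below on the unit ball. Therefore $\mathcal P^2(z,\cdot)\ge\alpha\nu$ on $\{V\le R\}$, where $\alpha>0$ and $\nu$ is the image under $\sigma$ of the uniform law on that ball. Consequently $\mathcal P^t(z,\cdot)\ge\alpha\,\nu\mathcal P^{t-2}$ there, and Harris' theorem applies to $\mathcal P^t$. The measure $\pi\mathcal P$ is invariant for $\mathcal P^t$, so it equals $\pi$. Since $\mathcal P$ contracts total variation, we obtain the second half of \eqref{mix}.

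Lastly, if $z_1\ne z_2$, then the first coordinates of $\Psi z_1$ and $\Psi z_2$ differ almost surely. As $\pi=\pi\mathcal P$, this proves \eqref{beta}.
\end{proof}

We record two more facts. First, if $s\le1$ is small enough, then for distinct $x,x'$ in the unit ball of any dimension,
\begin{equation}\label{first}
\ee|h_1(x)-h_1(x')|^{-s}\le C|x-x'|^{-s}.
\end{equation}
Indeed, let $\zeta,\zeta'$ be the two pre-activations of one neuron. They have variances at most $v_w+v_b$, and $\zeta-\zeta'$ is $\mathcal N(0,v_w|x-x'|^2)$. By \eqref{act}, $|\sigma(\zeta)-\sigma(\zeta')|\ge|\zeta-\zeta'|e^{-C_\sigma(1+\zeta^2+\zeta'^2)}$, so \eqref{first} follows from the Cauchy--Schwarz inequality. We fix an $s$ for which both \eqref{first} and Lemma~\ref{fourpoint} hold.

Second, let $\phi_\ell\in\rr^n$ list the first coordinates of $h_\ell(x_1),\ldots,h_\ell(x_n)$. For $N\le L-2$,
\begin{equation}\label{mean}
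\text{if }\sum_{\ell=1}^{L-2}(u\cdot\phi_\ell)^2\ge N|u|^2\text{ for all }u\in\mathcal E,\text{ then }\lambda_{\min}(H)\ge cN.
\end{equation}
To see this, write $v\in\rr^n$ as $u+(b/n)\one$ with $u\in\mathcal E$ and $b=v\cdot\one$. Then $|u\cdot\phi_\ell|\le|v\cdot\phi_\ell|+\|\sigma\|_\infty|b|$, and so
\[
v^\top Hv\ge\sum_{\ell=1}^{L-2}\bigl(b^2+(v\cdot\phi_\ell)^2\bigr)\ge c\sum_{\ell=1}^{L-2}\bigl(b^2+(u\cdot\phi_\ell)^2\bigr)\ge cN|v|^2.
\]

We now turn to the dynamics. Let $\mathcal J(w)$ be the Jacobian matrix of $F$, and let $\mathcal J_0:=\mathcal J(w_0)$. At $w_0$ the channel neurons vanish, so $F(w_0)=0$. The derivative of $f$ with respect to the pre-activation of any channel neuron is $A$. For any other hidden neuron this derivative is zero, since no path of nonzero weights leads from that neuron to the output. Hence
\begin{equation}\label{ntk}
\mathcal J_0\mathcal J_0^\top=A^2H+H',\qquad\tr(\mathcal J_0\mathcal J_0^\top)\le nLMA^2,
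\end{equation}
where $H'$, the contribution of the output layer, is positive semidefinite and does not depend on $A$.

For a given input, let $D_\ell:=\operatorname{diag}\sigma'(W_\ell a_{\ell-1}+b_\ell)$, and let $\Pi_{k,\ell}:=D_\ell W_\ell\cdots D_{k+1}W_{k+1}$ for $1\le k\le\ell\le L-1$. Say that a number $Q\ge L$ is \emph{admissible} if, at $w_0$, it bounds the norms of $W_2,\ldots,W_{L-1}$ and of all the matrices $\Pi_{k,\ell}$ for all the inputs.

\begin{lmm}\label{hessian}
If $Q$ is admissible and $|w-w_0|\le cQ^{-6}$, then $\|\mathcal J(w)-\mathcal J_0\|\le C\sqrt n\,AQ^8|w-w_0|$.
\end{lmm}
\begin{proof}
Fix an input. Let $w$ move from $w_0$ along a ray at unit speed for time at most $1$, and denote time derivatives by dots. Put $p_\ell:=W_\ell a_{\ell-1}+b_\ell$. We have $|a_\ell|\le C$, $\dot a_0=\ddot a_0=0$, and
\begin{align*}
\dot a_\ell&=D_\ell W_\ell\dot a_{\ell-1}+D_\ell(\dot W_\ell a_{\ell-1}+\dot b_\ell),\\
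\ddot a_\ell&=D_\ell W_\ell\ddot a_{\ell-1}+2D_\ell\dot W_\ell\dot a_{\ell-1}+\sigma''(p_\ell)\dot p_\ell^{\,2},
\end{align*}
where the last product is entrywise. As long as all $\|\Pi_{k,\ell}\|\le2Q$, the first recursion gives $|\dot a_\ell|\le CLQ\le CQ^2$, and hence $|\dot p_\ell|\le CQ^3$. The derivative of $D_\ell W_\ell$ then has norm at most $CQ^4$ for $\ell\ge2$, and so $\|\dot\Pi_{k,\ell}\|\le CQ^7$. By continuity, the bounds $\|\Pi_{k,\ell}\|\le2Q$ persist up to time $cQ^{-6}$. During this time the second recursion gives $|\ddot a_\ell|\le CQ^8$, so that
\[
|\ddot f|=|W_L\ddot a_{L-1}+2\dot W_L\dot a_{L-1}|\le CAQ^8.
\]
Since the bounds on $\Pi_{k,\ell}$ hold throughout $B(w_0,cQ^{-6})$, the same estimate holds along every direction at every point of this ball. Thus the Hessian of each $f(x_i,\cdot)$ has norm at most $CAQ^8$ there, which proves the lemma.
\end{proof}

The next lemma is a trapping argument in the manner of~\cite{chatterjee,os}. We give the proof because we need a larger step size than the one in~\cite{chatterjee}.

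\begin{lmm}\label{train}
Suppose that $\lambda_{\min}(H)\ge\kappa>0$, that $Q$ is admissible, and that $A\ge Cn^{3/2}LQ^8|y|/\kappa^2$. Then gradient descent with $\eta=1/(2MLA^2)$ converges to a zero of $S$, and
\[
S(w_k)\le\Bigl(1-\frac{\kappa}{2nLM}\Bigr)^{2k}S(w_0).
\]
\end{lmm}
\begin{proof}
Let $\mu^2:=\kappa A^2$ and $\nu^2:=nLMA^2$. By \eqref{ntk}, the spectrum of $\mathcal J_0\mathcal J_0^\top$ lies in $[\mu^2,\nu^2]$. Put $r:=4\nu|y|/\mu^2$. Since $\kappa\le LM$, the assumption on $A$ and Lemma~\ref{hessian} imply that $r\le cQ^{-6}$ and
\[
\|\mathcal J(w)-\mathcal J_0\|\le\frac{\mu^2}{6\nu}\quad\text{for all }w\in B(w_0,r).
\]
Let $e_k:=F(w_k)-y$ and $\rho:=1-\mu^2/(2\nu^2)$. The iteration reads $w_{k+1}=w_k-\nu^{-2}\mathcal J(w_k)^\top e_k$. Suppose that $w_j\in B(w_0,r)$ and $|e_j|\le\rho^j|y|$ for all $j\le k$, as is the case for $k=0$. Then $|w_{j+1}-w_j|\le2\rho^j|y|/\nu$ for $j\le k$. These numbers sum to at most $r$, so $w_{k+1}\in B(w_0,r)$. If $\bar{\mathcal J}$ is the average of $\mathcal J$ over the segment from $w_k$ to $w_{k+1}$, then
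\[
e_{k+1}=\bigl(I-\nu^{-2}\bar{\mathcal J}\mathcal J(w_k)^\top\bigr)e_k,\qquad
\|\bar{\mathcal J}\mathcal J(w_k)^\top-\mathcal J_0\mathcal J_0^\top\|\le3\nu\cdot\frac{\mu^2}{6\nu}=\frac{\mu^2}2.
\]
Therefore $|e_{k+1}|\le\rho|e_k|$, which completes the induction. The steps are summable, so $w_k$ converges, and $S$ vanishes at the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chaos}]
By Lemma~\ref{fourpoint}, Theorem~\ref{general} applies to the Gaussian layers. Let $C_*\ge1$ be its constant $C$, and let $N:=\lfloor(L-3)/(2C_*)\rfloor$. If the constant in the hypothesis on $L$ is large enough, then $N\ge\max\{n,4,2\log(1/\delta),cL\}$.

We enlarge the set of inputs to $N$ points. Place $2N$ points at spacing $1/N$ on a diameter of the unit ball. Each $x_i$ is at distance less than $1/(2N)$ from at most one of them. So we can add $N-n$ of them while keeping the separation at least $\min\{\delta,1/(2N)\}$. Let $z$ be the image of the enlarged set under $h_1$. By \eqref{first}, $\ee V(z)\le CN^3e^{N/2}$, and hence $\log V(z)\le N$ except with probability $Ce^{-cN}$. In that case $L-3\ge C_*(N+\log V(z))$. Apply Theorem~\ref{general} conditionally on the first layer, and restrict its conclusion to vectors supported on the original inputs. By \eqref{mean}, we get $\lambda_{\min}(H)\ge cL$ with probability at least $1-Ce^{-cL^{1/4}}$.

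Next, $Q:=L+\prod_{\ell=2}^{L-1}C(1+\|G_\ell\|)$ is admissible, and $\ee Q\le C^L$ by independence. By Markov's inequality, $Q\le e^{CL}$ with probability at least $1-e^{-L}$. Since $n\le L$, Lemma~\ref{train} with $\kappa=cL$ now gives the second conclusion.
\end{proof}

\subsection{Proof of Theorem \ref{order}}\label{pforder}
As before, we may assume that $n$ is large. Take $t,\ep$ and $a\in(0,1)$ from Lemma~\ref{local}. Following an idea used in~\cite{hm08}, we measure distances by $\varrho(h,h'):=\min\{1,(|h-h'|/\ep)^a\}$. If $|h-h'|\le\ep$, then Lemma~\ref{local} gives $\ee\varrho(\Psi^th,\Psi^th')\le(1-a/2)\varrho(h,h')$. Otherwise $\varrho(h,h')=1$. With some probability $\alpha>0$, the last of the $t$ matrices is so small that $\Psi^t(K)$ has diameter at most $2^{-1/a}\ep$. So in this case $\ee\varrho(\Psi^th,\Psi^th')\le1-\alpha/2$. Thus every $t$ layers contract $\varrho$ in expectation by a fixed factor. Since $\varrho\le1$ and $|h-h'|^2\le C\varrho(h,h')$ on $K$,
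\begin{equation}\label{sync}
\ee|h_\ell(x_i)-h_\ell(x_1)|^2\le Ce^{-c\ell}\quad\text{for all }i\text{ and }\ell.
\end{equation}
Let $\ell_1:=\lfloor n/(16m)\rfloor$, and consider the space of all $v\in\mathcal E$ such that $\sum_iv_ih_\ell(x_i)=0$ for $0\le\ell\le\ell_1$. Its dimension is at least $n-1-d-m\ell_1\ge3n/4$. For a unit vector $v$ in this space,
\[
v^\top Hv\le\sum_{\ell>\ell_1}\Bigl|\sum_iv_i(h_\ell(x_i)-h_\ell(x_1))\Bigr|^2\le\sum_{\ell>\ell_1}\sum_i|h_\ell(x_i)-h_\ell(x_1)|^2.
\]
By \eqref{sync}, the mean of the right side is exponentially small in $n$. Markov's inequality and the min-max principle give the first conclusion.

Now fix the Gaussian weights, $\theta$, $y$ and $k$, and let $A\to\infty$. We can choose an admissible $Q$ that does not depend on $A$. By Lemma~\ref{hessian}, $\mathcal J(w)=\mathcal J_0+O(1)$ when $|w-w_0|=O(1/A)$, while $\|\mathcal J_0\|=O(A)$. Put $b:=2\theta/n$ and $e_j:=F(w_j)-y$. Using \eqref{ntk} and induction on $j\le k$, we find that $|w_{j+1}-w_0|=O(1/A)$ and $e_{j+1}=(I-bH+O(1/A))e_j$. Hence $e_k\to-(I-bH)^ky$, and the limit in the theorem equals
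\[
\frac1n\tr\,(I-bH)^{2k}.
\]
This is $1$ if $k=0$, so let $k\ge1$. Suppose that $b>2$. Since $H\ge\one\one^\top$ has an eigenvalue at least $n$, the limit is at least $(2n-1)^2/n\ge1$. Suppose instead that $b\le2$. Then each of the $3n/4$ small eigenvalues contributes at least $(1-2e^{-2cn})^{2k}\ge1-4e^{-cn}\ge2/3$ to the trace, and the limit is at least $1/2$. This completes the proof.

\subsection{Proof of Theorem \ref{restart}}\label{pfrestart}
We may again assume that $n$ is large. Let $h_\ell(x)$ and $u_\ell(x)$ denote the values of the Gaussian neurons and of the input neuron in layer $\ell$. Redefine $H$ by adding $u_\ell(x_i)u_\ell(x_j)$ to the terms with $\ell\ge1$ in \eqref{Hdef}. Then \eqref{mean}, \eqref{ntk} and Lemmas~\ref{hessian} and~\ref{train} remain valid, with the same proofs. Fix $C_1$ so that $J(2T+1)+3\le C_1n$ whenever $T$ satisfies \eqref{Trange}, where $J$ is as in Lemma~\ref{blocks}.

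Write the first-layer weights of the input neuron as $\xi/L^2$, with $\xi$ standard Gaussian. Except with probability $C/n$,
\[
|\xi\cdot x_i|\le\sqrt L\quad\text{and}\quad|\xi\cdot(x_i-x_j)|\ge\delta n^{-3}\quad\text{for all }i\ne j.
\]
We condition on such a $\xi$, so that $|u_1(x_i)|\le CL^{-3/2}$. We have $u_{\ell+1}=\psi(u_\ell)$, where $\psi(u):=\sigma(u/\sigma'(0))$ satisfies $\psi(0)=0$ and $|\psi'(u)-1|\le C|u|$. By induction, the first $L$ iterates of $\psi$ have derivatives in $[1/2,2]$ on the interval $|u|\le CL^{-3/2}$. Therefore, in every hidden layer, the numbers $u_\ell(x_1),\ldots,u_\ell(x_n)$ lie in $[-1,1]$ and are $c\delta n^{-5}$-separated.

For $0\le j<J$, let $z^{(j)}:=(h_\ell(x_i))_{i\le n}$ with $\ell=2+j(2T+1)$. By \eqref{first} in dimension one, $\ee V(z^{(j)})\le Cn^7/\delta$. Choose $C_2$ so that $e^{\gamma T/2}\ge(n/\delta)^9$. Then each $z^{(j)}$ is good except with probability $Cn^{-2}$. If the constant $c$ in the hypothesis on $\delta$ is small enough, then $T$ satisfies \eqref{Trange}. Each restart is followed by $2T$ fresh Gaussian layers, so Lemma~\ref{blocks} and \eqref{mean} give $\lambda_{\min}(H)\ge cn$, except with probability $C/n$.

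It remains to find a polynomial admissible $Q$. Divide the hidden layers after the first into stretches of at most $2T+1$ layers, each beginning with a restart. For each stretch, the product of the numbers $C(1+\|W_\ell\|)$ has mean at most $C^T\le(n/\delta)^C$. Except with probability $1/n$, all these products are therefore at most $(n/\delta)^C$, with a larger $C$. At $w_0$, the matrix $\Pi_{k,\ell}$ has at most four nonzero blocks. The block from the channel to itself equals $1$, and the block from the input neuron to itself is at most $2$. The block from the Gaussian neurons to themselves vanishes if one of the layers $k+1,\ldots,\ell$ is a restart, and otherwise involves only one stretch. The block from the input neuron to the Gaussian neurons passes through the last restart only, so its norm is at most twice the product for one stretch. Thus $Q=(n/\delta)^C$ is admissible. Lemma~\ref{train}, with $\kappa=cn$ and $L=\lceil C_1n\rceil$, completes the proof.

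\end{document}
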